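\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dd}{\mathrm d}
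\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Weight Transfer Can Save Exponential Time:\\ Langevin Training of Deep Networks on a Fixed Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight transfer, or model growth, initialises a wide network from a trained narrow one. The mean field view interprets it as sampling from a measure on rows and columns, but does not say whether it helps to reach the optimal measure. We prove that it can help exponentially. We consider fully connected networks of any fixed depth in the maximal update parametrization, with a bounded analytic activation such as $\tanh$. They are trained by Langevin dynamics, with fixed weight decay and temperature, on the square loss of a fixed nondegenerate data set. We train at width $O(\log(1/\eps))$, resample the rows using one forward pass on the inputs, and continue at a larger width. In time polynomial in $1/\eps$, this brings the kernels and predictions within $\eps$ of a global optimum of the infinite-width free energy. The law of the grown network also approaches, in total variation, a mixture of the dominant phases of its equilibrium. In contrast, for every depth with at least two hidden layers there are instances on which the same dynamics, started from the Gaussian prior at \emph{any} fixed width, needs time $\exp(\eps^{-c})$. All constants and exponents depend on the instance.
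\end{abstract}

\tableofcontents

\section{Introduction}

Training a large model is expensive, and model growth tries to move part of the expense to a smaller model \cite{net2net,stack}. Chen, Kuang, Deng, Han, Bai and dos Reis \cite{rc} proposed a mean field explanation of this practice. In their row--column (RC) ansatz, networks of different widths are samples from one measure, and weight transfer is resampling. They suggest that this view also applies outside the mean field parametrization once training has run long enough. They report a grown model that outperforms the large model trained from scratch, and they leave open whether an optimal measure exists and how it can be reached.

We address two questions.
\begin{enumerate}
\item Can training, combined with weight transfer, reach a globally optimal measure of a deep network in polynomial time?
\item Is the transfer needed, or would a well chosen fixed width do as well?
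\end{enumerate}
We answer them in the following model.

\begin{example}[Deep network with noisy training]\label{ex:net}
Fix inputs $X=(x_1,\dots,x_m)\in\bR^{d\times m}$ and labels $y\in\bR^m$. A network with $L$ hidden layers of width $N$ has weights $\theta=(W^1,\dots,W^L,v)$, where $W^1\in\bR^{N\times d}$, $W^\ell\in\bR^{N\times N}$ for $\ell\ge2$, and $v\in\bR^N$. In the maximal update parametrization ($\mu$P) \cite{tp4}, its activations $A^\ell\in\bR^{N\times m}$ and predictions $f\in\bR^m$ are
\begin{equation}
A^1=\sigma(\tau W^1X),\qquad A^\ell=\sigma\Big(\frac{\tau}{\sqrt N}W^\ell A^{\ell-1}\Big),\qquad f=\frac{\tau}{N}(A^L)^\top v .
\end{equation}
\emph{Training} means the Langevin dynamics
\begin{equation}\label{eq:sde}
\dd\theta_t=-\big(\theta_t+\nabla V(\theta_t)\big)\dd t+\sqrt2\,\dd B_t,\qquad V=\frac{N}{2\lambda\tau^2}|f-y|^2 .
\end{equation}
Here $\lambda>0$ is the weight decay, and $\tau>0$ is the size of the noise in the effective weights $\tau\theta$. Training \emph{from scratch} starts from the standard Gaussian law $\gamma$. After infinitely long training the weights have the law $\pi_N=\cZ_N^{-1}e^{-V}\gamma$.
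\end{example}

At large width, $\pi_N$ concentrates at the minimisers of a free energy of the RC measure. With one hidden layer this free energy is convex. With more layers it need not be, and crossing a barrier then takes time exponential in the width.

\begin{example}[Two nearby inputs]\label{ex:two}
Take $\sigma=\tanh$, $\tau=1$, $L\ge2$, the two unit inputs $(\sqrt{1-\kappa^2},\pm\kappa)$ with labels $\pm1$, and $\lambda=2\cdot8^{L+1}\kappa$. We show that for small $\kappa$ the optimal loss is at most a quarter of the loss of the zero predictor. Yet a wide network trained from scratch keeps at least three quarters of that loss up to time $e^N$.
\end{example}

A narrow network crosses barriers quickly but fluctuates. A wide network is accurate but cannot cross them. Thus $1/N$ acts as a temperature on the space of measures, and growth is a way to lower it. Our contributions make this picture rigorous.
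\begin{enumerate}
\item \textbf{Zero-shot transfer is nearly optimal.} For any fixed accuracy and confidence, resampling a trained network of a fixed width gives a nearly optimal network of every larger width, with no further training (Theorem~\ref{thm:main}(i)).
\item \textbf{Growth reaches the global optimum in polynomial time.} After further training for time polynomial in $N$, the grown network is close in total variation to a mixture of the dominant phases of $\pi_N$. It is close to $\pi_N$ itself when the set of optima is connected. Accuracy $\eps$ takes time polynomial in $1/\eps$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:poly}). We need only Assumption~\ref{ass} on the activation and inputs, and no assumption on the landscape.
\item \textbf{No fixed width has this guarantee.} In Example~\ref{ex:two}, training from scratch to accuracy $\eps$ takes time $\exp(\eps^{-c})$, whatever the width. The same holds for every nondegenerate data set with $y\neq0$ when $L\ge2$, $\sigma(0)=0$, and $\lambda$ and then $\tau$ are small (Theorem~\ref{thm:lower}).
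\end{enumerate}
The data, depth, activation, $\lambda$ and $\tau$ are fixed throughout. The constants and the degrees of the polynomials depend on them and may be very large. All proofs are in the Appendix, Section~\ref{sec:app}.

\section{Related work}

\subsection{Model growth}
Function preserving growth goes back to Net2Net \cite{net2net}, and its savings for language models are measured in \cite{stack,mallik}. Ma et al.\ \cite{mups} construct widened networks whose training is equivalent to that of the narrow network. Neuron splitting \cite{split} gives local descent directions. Greedy addition of neurons is globally convergent for shallow networks, given an oracle for the best new neuron \cite{bach}. These works do not give a global convergence time for grown deep networks, or a lower bound against all fixed widths. Our transfer follows the sampling framework of \cite{rc}, and its noise step is the shrink-and-perturb operation of \cite{ash}.

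\subsection{Mean field neural networks}
For one hidden layer, convexity gives global convergence of noisy training \cite{mmn,chizat,nws} and functional inequalities uniform in the width \cite{cnz}. Nguyen and Pham \cite{np} prove qualitative global convergence for deep mean field networks, under correlated initialisation and a convergence assumption. Tsipory et al.\ \cite{second} study global convergence of deep networks by thermodynamic arguments.

The static description of $\pi_N$ by a free energy of the layer kernels is not new: see \cite{lbp,vh}, and \cite{abh} for the large deviations of the kernels. First order transitions in such free energies are studied in \cite{rsr}. It is also known that weight decay makes the origin a local minimum of a deep network \cite{ziyin}. Our results concern the time needed to reach the global minimum.

\subsection{Metastability and sampling}
That a slow Markov process can mix quickly from a well chosen start is the theme of \cite{gs,klv}. We use a weak Poincar\'e inequality for this purpose, as do Huang et al.\ \cite{hmrw}. Its proof combines decomposition into overlapping cells \cite{mr}, paths of low energy \cite{hks}, and the balanced permutations that Morris and Sinclair \cite{ms} constructed for the knapsack problem. Our change of variables for the output layer is that of Hron et al.\ \cite{hron}.

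\section{Methodology}

\subsection{The RC decomposition and the optimal measure}

\begin{assumption}\label{ass}
The activation $\sigma$ is real analytic and nonconstant, and $\sigma,\sigma',\sigma''$ are bounded. The functions $u\mapsto\sigma(u\cdot x_a)$, $1\le a\le m$, are linearly independent.
\end{assumption}

For $\tanh$ this only requires $x_a\ne0$ and $x_a\neq\pm x_b$ for $a\ne b$. The assumption is in force from now on. By analyticity, for $N\ge m$ the \emph{kernels} $K^\ell=N^{-1}(A^\ell)^\top A^\ell$ are positive definite for almost every $\theta$. We write $K(\theta)=(K^1,\dots,K^L)$.

\begin{definition}[Row and column variables]
Set $\cC^\ell=N^{-1/2}A^\ell(K^\ell)^{-1/2}$, an $N\times m$ matrix with orthonormal columns. Set $\cR^1=W^1$ and $\cR^\ell=W^\ell\cC^{\ell-1}$ for $\ell\ge2$. Let $z^\ell_i$ be the $i$-th row of $\cR^\ell$. The \emph{RC measure} of the network is $\hat\mu=(\hat\mu_1,\dots,\hat\mu_L)$, where $\hat\mu_\ell=N^{-1}\sum_i\delta_{z_i^\ell}$.
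\end{definition}

Under both $\gamma$ and $\pi_N$, the hidden matrices can be represented as
\begin{equation}\label{eq:rc}
W^\ell=\cR^\ell(\cC^{\ell-1})^\top+G^\ell\big(\Id-\cC^{\ell-1}(\cC^{\ell-1})^\top\big),\qquad \ell\ge2,
\end{equation}
with standard Gaussian $G^\ell$ independent of the row variables (Section~\ref{sec:free}). This is the form that the RC ansatz takes at equilibrium in $\mu$P: a row--column term plus a Gaussian remainder.

The kernels are functions of the RC measure. With $a^{\otimes2}=aa^\top$, put
\[
\psi_1(z,K)=\sigma(\tau X^\top z)^{\otimes2},\qquad \psi_\ell(z,K)=\sigma\big(\tau(K^{\ell-1})^{1/2}z\big)^{\otimes2}\quad(\ell\ge2).
\]
For a tuple $\mu$ of probability measures, define $K(\mu)$ recursively by $K^\ell=\int\psi_\ell(z,K)\,\mu_\ell(\dd z)$. Then $K(\theta)=K(\hat\mu)$.

\begin{definition}[Optimal measures]\label{def:opt}
Let $H$ denote relative entropy. The \emph{free energy} is
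\[
\cF(\mu)=\Lambda(K(\mu))+\sum_{\ell=1}^LH(\mu_\ell|\gamma),\qquad \Lambda(K)=\frac1{2\tau^2}\,y^\top(K^L+\lambda\Id)^{-1}y .
\]
Put $\cF^*=\inf\cF$ and
\[
I(K)=\inf\Big\{\sum_\ell H(\mu_\ell|\gamma):K(\mu)=K\Big\},\qquad \Phi=I+\Lambda-\cF^*,\qquad \cM=\{\Phi=0\}.
\]
Let $\bar f(K)=K^L(K^L+\lambda\Id)^{-1}y$. A network is \emph{$\eps$-optimal} if
\[
|K(\theta)-K^*|+|f(\theta)-\bar f(K^*)|\le\eps\quad\text{for some }K^*\in\cM .
\]
\end{definition}

\begin{proposition}\label{prop:free}
The free energy attains its minimum, and $\cM$ is the set of kernels of its minimisers. The set $\cM$ is compact and has finitely many connected components. There is $\Delta\in(0,1]$ such that each connected component $\cU_1,\dots,\cU_J$ of $\{\Phi<\Delta\}$ contains exactly one of them, and $\pi_N(\Phi(K(\theta))\ge\Delta)\le e^{-\Delta N/2}$ for large $N$.
\end{proposition}

We call the conditional laws $\pi_{N,j}=\pi_N(\,\cdot\mid K(\theta)\in\cU_j)$ the \emph{dominant phases}.

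\subsection{Framework for weight transfer}

\begin{algo}[Transfer from width $n$ to width $N$]\label{alg}
The input is a network of width $n\geq m$ and a noise rate $r\in(0,1)$.
\begin{enumerate}
\item Compute its row variables and $\zeta=n^{-1/2}(\cC^L)^\top v\in\bR^m$.
\item In each layer, discard the rows of $\cR^\ell$ of norm larger than $1/r$. Draw $N$ rows independently and uniformly from those that remain, using zero if none remains. Replace each drawn row $z$ by $\sqrt{1-r^2}\,z+r\xi$, with a fresh standard Gaussian $\xi$. This gives $\tilde\cR^\ell$.
\item Set $\tilde W^1=\tilde\cR^1$. Build $\tilde W^2,\dots,\tilde W^L$ in turn by \eqref{eq:rc}, from $\tilde\cR^\ell$, the column variables $\tilde\cC^{\ell-1}$ of the new network, and fresh $G^\ell$. Set $\tilde v=\sqrt N\,\tilde\cC^L\zeta+\xi$, with $\xi$ standard Gaussian in $\bR^N$.
\end{enumerate}
\end{algo}

The algorithm uses one forward pass of each network on the inputs, and no labels or gradients. It differs from plain duplication: it copies only the row--column term of \eqref{eq:rc} and redraws the remainder.

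\section{Main results}

\subsection{Training with weight transfer}

\begin{theorem}\label{thm:main}
Fix $L\ge1$, $\lambda,\tau>0$, data and an activation satisfying Assumption~\ref{ass}, and $\eps_0>0$. For every sufficiently small $r$ there are $c,C,n_0>0$ such that the following holds for all $N\ge n\ge n_0$. Train a network of width $n$ from scratch for a time at least $e^{Cn}$, and apply Algorithm~\ref{alg}. Let $\theta_t$ be the resulting network of width $N$ after further training for time $t$.
\begin{enumerate}
\item[(i)] For each $t\ge0$, the network $\theta_t$ is $\eps_0$-optimal with probability at least $1-e^{-cn}$.
\item[(ii)] For each $t>0$ there is a probability vector $(p_j)$ such that
\[
\Big\|\operatorname{Law}(\theta_t)-\sum_{j=1}^Jp_j\pi_{N,j}\Big\|_{\rm TV}\le e^{-cn}+\frac{N^C}{\sqrt t}.
\]
If $\cM$ is connected, the mixture can be replaced by $\pi_N$.
\item[(iii)] For each $j$ we have $\pi_N(K(\theta)\in\cU_j)\ge N^{-C}$, and a sample of $\pi_{N,j}$ is $N^{-c}$-optimal with probability at least $1-1/N$.
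\end{enumerate}
\end{theorem}

The small width controls only the failure probability. Taking $n$ of order $\log N$ gives error $O(1/N)$ in (ii), in total time polynomial in $N$. When $J>1$ we do not claim that the $p_j$ are the equilibrium weights of the phases.

\begin{corollary}\label{cor:poly}
In the same setting there is $C$ such that, for all small $\eps$, one transfer from a width $n\le C\log(1/\eps)$ to a width $N\le\eps^{-C}$ gives an $\eps$-optimal network with probability at least $1-\eps$, in total training time at most $\eps^{-C}$. The same holds for the Euler discretisation of \eqref{eq:sde}, with at most $\eps^{-C}$ gradient steps.
\end{corollary}

\subsection{Training at a fixed width}

\begin{theorem}\label{thm:lower}
Let $L\ge2$ and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass} holds, $\sigma(0)=0$, $y\ne0$, $\lambda$ is sufficiently small, and $\tau$ is sufficiently small given $\lambda$.
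\item[(b)] We are in Example~\ref{ex:two}, with $\kappa$ sufficiently small.
\end{enumerate}
Then there is $c>0$ such that training from scratch at width $N$ has the following properties.
\begin{enumerate}
\item[(i)] Every $K^*\in\cM$ has $|\bar f(K^*)-y|^2\le\frac14|y|^2$. For large $N$ and each $t\le e^N$, however, $|f(\theta_t)-y|^2\ge\frac34|y|^2$ with probability at least $1-e^{-cN}$.
\item[(ii)] For all small $\eps$ and every $N\ge1$, if $\theta_t$ is $\eps$-optimal with probability at least $1/2$, then $t\ge\exp(\eps^{-c})$.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:poly} and Theorem~\ref{thm:lower}(ii) use the same data, dynamics, hyperparameters and Gaussian initialisation. The only difference is one weight transfer.

\section{Conclusion}

For Langevin training of a deep $\mu$P network on a fixed data set, an optimal RC measure exists and weight transfer reaches it in polynomial time. On some instances every fixed width needs exponential time. The narrow network chooses the basin, resampling preserves the choice, and the wide network removes the finite-width error. This is one mechanism by which a grown model can outperform a large model trained from scratch. We do not claim that it explains the experiments of \cite{rc}.

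Several questions remain. We have not treated plain duplication, minibatch noise, or data sets that grow with the width. The lower bound does not cover schedules that vary $\lambda$ or $\tau$.

\begin{thebibliography}{99}\small
\bibitem{abh} L.~Andreis, F.~Bassetti, C.~Hirsch. LDP for the covariance process in fully connected neural networks. Preprint, 2025.
\bibitem{ash} J.~Ash, R.~Adams. On warm-starting neural network training. NeurIPS, 2020.
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. JMLR 18, 2017.
\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bm} E.~Bierstone, P.~Milman. Semianalytic and subanalytic sets. Publ. Math. IH\'ES 67, 1988.
\bibitem{brown} L.~Brown. \emph{Fundamentals of Statistical Exponential Families}. IMS, 1986.
\bibitem{net2net} T.~Chen, I.~Goodfellow, J.~Shlens. Net2Net: accelerating learning via knowledge transfer. ICLR, 2016.
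\bibitem{rc} X.~Chen, W.~Kuang, L.~Deng, W.~Han, B.~Bai, G.~dos Reis. A mean field ansatz for zero-shot weight transfer. arXiv:2408.08681.
\bibitem{cnz} S.~Chewi, A.~Nitanda, M.~Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint, 2024.
\bibitem{chizat} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.
\bibitem{dz} A.~Dembo, O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 1998.
\bibitem{stack} W.~Du et al. Stacking your transformers: a closer look at model growth for efficient LLM pre-training. NeurIPS, 2024.
\bibitem{gs} R.~Gheissari, A.~Sinclair. Low-temperature Ising dynamics with random initializations. STOC, 2022.
\bibitem{hks} R.~Holley, S.~Kusuoka, D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal. 83, 1989.
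\bibitem{hron} J.~Hron, R.~Novak, J.~Pennington, J.~Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior. ICML, 2022.
\bibitem{hmrw} B.~Huang, S.~Mohanty, A.~Rajaraman, D.~Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. STOC, 2025.
\bibitem{klv} F.~Koehler, H.~Lee, T.-D.~Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.
\bibitem{lbp} C.~Lauditi, B.~Bordelon, C.~Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. ICML, 2025.
\bibitem{split} Q.~Liu, L.~Wu, D.~Wang. Splitting steepest descent for growing neural architectures. NeurIPS, 2019.
\bibitem{mups} Y.~Ma, N.~Chen, M.~D\'iaz, S.~Hayou, D.~Kunisky, S.~Villar. $\mu$pscaling small models: principled warm starts and hyperparameter transfer. arXiv:2602.10545.
\bibitem{mr} N.~Madras, D.~Randall. Markov chain decomposition for convergence rate analysis. Ann. Appl. Probab. 12, 2002.
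\bibitem{mallik} N.~Mallik et al. When is warmstarting effective for scaling language models? arXiv:2605.13405.
\bibitem{mmn} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 115, 2018.
\bibitem{ms} B.~Morris, A.~Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. SIAM J. Comput. 34, 2004.
\bibitem{np} P.-M.~Nguyen, H.~T.~Pham. A rigorous framework for the mean field limit of multilayer neural networks. Math. Stat. Learn. 6, 2023.
\bibitem{nws} A.~Nitanda, D.~Wu, T.~Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
\bibitem{rsr} N.~Rubin, I.~Seroussi, Z.~Ringel. Grokking as a first order phase transition in two layer networks. ICLR, 2024.
\bibitem{second} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
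\bibitem{vh} D.~Vaintrob, K.~H\"anni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735.
\bibitem{tp4} G.~Yang, E.~Hu. Tensor programs IV: feature learning in infinite-width neural networks. ICML, 2021.
\bibitem{ziyin} L.~Ziyin, B.~Li, X.~Meng. Exact solutions of a deep linear network. NeurIPS, 2022.
\end{thebibliography}

\section{Appendix}\label{sec:app}

\subsection{Notation and spaces}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\gamma$ for the standard Gaussian law in any dimension. Measures carry the weak topology. Constants $c,C>0$ may change from line to line. They depend on the instance and on parameters already fixed, but never on $n,N,t$. Widths are large unless stated otherwise. Replacing $\sigma$ by $\sigma(\tau\,\cdot)$ and $y$ by $y/\tau$ leaves the dynamics unchanged and divides $f$ by $\tau$. We therefore take $\tau=1$ until Section~\ref{sec:lower}.

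\begin{lemma}\label{lem:mom}
Let $N\geq1$. The process \eqref{eq:sde} does not explode. If every moment of $|\theta_0|$ is bounded by a polynomial in $N$, then so is every moment of $|\theta_t|$, $|\nabla V(\theta_t)|$ and $|\nabla^2V(\theta_t)|$, uniformly in $t\ge0$.
\end{lemma}
\begin{proof}
We have $-v\cdot\nabla_vV=-\lambda^{-1}Nf\cdot(f-y)\le CN$, so It\^o's formula gives the claim for $v$. Since $\sigma$ and $\sigma'$ are bounded, $|\nabla_{W^\ell}V|$ is bounded by a polynomial in $N,|v|,|W^{\ell+1}|,\dots,|W^L|$. Moreover, $W_t^\ell$ is an Ornstein--Uhlenbeck process minus $\int_0^te^{s-t}\nabla_{W^\ell}V(\theta_s)\dd s$. Downward induction on $\ell$ gives non-explosion and the claim for $\theta_t$. Finally, $\nabla V$ and $\nabla^2V$ are bounded by polynomials in $N$ and $|\theta|$.
\end{proof}

Let $P_t$ be the semigroup of \eqref{eq:sde}, and let $\cE(\varphi)=\int|\nabla\varphi|^2\dd\pi_N$. The semigroup is self-adjoint on $L^2(\pi_N)$ and evolves densities with respect to $\pi_N$. It preserves upper bounds, and for $t>0$ it maps bounded densities to smooth positive ones. We use the standard estimates \cite{bgl}
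\begin{equation}\label{eq:semi}
\cE(P_t\varphi)\le\frac{\|\varphi\|_2^2}{t},\qquad
\langle\varphi,\varphi-P_t\varphi\rangle\le t\,\cE(\varphi),\qquad
4\int_0^\infty\cE\big(\sqrt{P_s\varphi}\big)\dd s\le\int\varphi\log\varphi\,\dd\pi_N ,
\end{equation}
the last for bounded probability densities. We also use that $\gamma$, and $\gamma$ conditioned on a convex set, satisfy the Poincar\'e inequality with constant one.

\subsection{The free energy: proof of Proposition~\ref{prop:free}}\label{sec:free}

\paragraph{The equilibrium in RC variables.}
Under $\gamma$, the matrix $\cC^{\ell-1}$ is determined by the earlier layers. Given these layers, $\cR^\ell$ is standard Gaussian and independent of $W^\ell(\Id-\cC^{\ell-1}(\cC^{\ell-1})^\top)$. This gives \eqref{eq:rc}. Write $z_i=(z_i^1,\dots,z_i^L)$ and $z=(z_1,\dots,z_N)$. Since $A^\ell=\sigma(\cR^\ell(K^{\ell-1})^{1/2})$ for $\ell\geq 2$, all activations and kernels are functions of $z$.

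The function $V$ depends only on $(z,v)$ and is quadratic in $v$. Integrating over $v$, we find that under $\pi_N$ the density of $z$ with respect to $\gamma$ is
\begin{equation}\label{eq:rho}
\rho_N(z)=\cZ_N^{-1}\det(\Id+K^L/\lambda)^{-1/2}\,e^{-N\Lambda(K(z))}.
\end{equation}
The determinant lies between two positive constants. A sample of $\pi_N$ can be written $\Theta(z,\omega)$, where $\omega=(G^2,\dots,G^L,\xi)$ is standard Gaussian and independent of $z$. Here $W^1=\cR^1$, the hidden matrices are given by \eqref{eq:rc}, and
\begin{equation}\label{eq:v}
v=A^L(K^L+\lambda\Id)^{-1}y+\big(\Id+(\lambda N)^{-1}A^L(A^L)^\top\big)^{-1/2}\xi .
\end{equation}
In particular, given $z$, the vector $f-\bar f(K(z))$ is centred Gaussian with covariance at most $C\,\Id/N$.

\paragraph{Large deviations.}
The map $\mu\mapsto K(\mu)$ is continuous, and $\Lambda$ is bounded and continuous. By the theorems of Sanov and Varadhan \cite{dz},
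\begin{equation}\label{eq:Z}
N^{-1}\log\cZ_N\to-\cF^*,
\end{equation}
and under $\pi_N$ the RC measure satisfies a large deviation principle with good rate function $\cF-\cF^*$. By contraction, $K(\theta)$ satisfies one with good rate function $\Phi$. So the minimisers of $\cF$ form a nonempty compact set with image $\cM$, and the sublevel sets of $\Phi$ are compact. Together with \eqref{eq:v}, this gives for each $\eps_0>0$ a constant $c_0>0$ such that
\begin{equation}\label{eq:c0}
\pi_N(\theta\text{ is not $\eps_0$-optimal})\le e^{-c_0N}.
\end{equation}

\paragraph{Analyticity.}
Let $\cO_1$ be the relative interior of the convex hull of the range of $\psi_1$. For $\ell\ge2$, let $\cO_\ell$ be the relative interior of the convex hull of $\{\sigma(h)^{\otimes2}:h\in\bR^m\}$. Each hull consists of positive semidefinite matrices and contains a positive definite one, by Assumption~\ref{ass}. Hence every matrix in $\cO_\ell$ is positive definite. We regard $\cO=\prod_\ell\cO_\ell$ as an open subset of its affine hull, whose dimension we call $p$. This affine hull contains every $K(\mu)$.

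If every $\mu_\ell$ is absolutely continuous, then $K(\mu)\in\cO$. Indeed, suppose inductively that $K^{\ell-1}$ is positive definite, or that $\ell=1$. If $K^\ell$ lay on the relative boundary of $\cO_\ell$, a proper supporting hyperplane would contain $\psi_\ell(z,K)$ for a set of $z$ of positive Lebesgue measure. By analyticity it would contain the whole range, which is impossible. Thus $I=\infty$ outside $\cO$.

Conversely, let $K\in\cO$. By the theory of exponential families \cite{brown}, there is a unique $\eta_\ell(K)$ parallel to $\cO_\ell$ such that
\[
\mu_{K,\ell}(\dd z)\propto e^{\langle\eta_\ell(K),\psi_\ell(z,K)\rangle}\gamma(\dd z)
\]
gives $\psi_\ell(\cdot,K)$ the mean $K^\ell$. The tuple $\mu_K$ is the unique minimiser in the definition of $I(K)$. For $\ell\ge2$ the normalising constant equals $\int e^{\langle\eta,\sigma(h)^{\otimes2}\rangle}\cN(0,K^{\ell-1})(\dd h)$, which is jointly analytic in $(\eta,K^{\ell-1})$. For $\ell=1$ it is analytic in $\eta$. The Hessian of its logarithm in $\eta$ is the covariance of $\psi_\ell$, which is positive definite in the directions of $\cO_\ell$. By the implicit function theorem, $\eta$, $I$ and $\Phi$ are analytic on $\cO$. The minimisers of $\cF$ are the $\mu_K$ with $K\in\cM$, so their densities with respect to $\gamma$ are uniformly bounded.

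\paragraph{The phases.}
The {\L}ojasiewicz inequalities \cite{bm} give $\alpha,\alpha'>0$ such that, near the compact zero set $\cM$,
\begin{equation}\label{eq:loj}
|\nabla\Phi|\ge c\,\Phi^{\alpha'},\qquad \operatorname{dist}(\cdot,\cM)\le C\,\Phi^{\alpha}.
\end{equation}
Choose $\Delta\le1$ so small that they hold on $\{\Phi\le\Delta\}$. Then $\Phi$ has no critical value in $(0,\Delta]$. Each component $\cU_j$ of $\{\Phi<\Delta\}$ contains a local minimum, hence a point of $\cM$. The components are open and disjoint and $\cM$ is compact, so there are finitely many.

For $0<a<\Delta$, the flow of $-\nabla\Phi/|\nabla\Phi|^2$ retracts $\cU_j$ onto $\cU_j\cap\{\Phi\le a\}$. Therefore
\begin{equation}\label{eq:conn}
\cU_j\cap\{\Phi\le a\}\ \text{is compact and connected for }0<a<\Delta .
\end{equation}
The decreasing intersection $\cU_j\cap\cM$ of these sets is connected too. The last claim of the proposition is the large deviation upper bound. \qed

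\subsection{The narrow network and its transfer}

\begin{lemma}\label{lem:small}
After training from scratch at width $n$ for a time $t\ge e^{Cn}$, the law of the network is within $e^{-cn}$ of $\pi_n$ in total variation.
\end{lemma}
\begin{proof}
We have $0\le V\le C(n+|v|^2)$ and $e^{-Cn}\le\cZ_n\le1$. Conditioning the initial law on $|v|\le2\sqrt n$ changes it by at most $e^{-cn}$, and gives a density $\varphi\le e^{C_0n}$ with respect to $\pi_n$. Choose $M$ so that the convex set $S=\{|v|\le M\sqrt n\}$ has $\pi_n(S^c)\le e^{-(2C_0+2)n}$. On $S$, the ratio $\dd\pi_n/\dd\gamma$ lies between $e^{-Cn}$ and $e^{Cn}$. The Gaussian Poincar\'e inequality on $S$ and \eqref{eq:semi} give
\[
\operatorname{Var}_{\pi_n}(P_t\varphi)\le e^{Cn}\cE(P_t\varphi)+e^{2C_0n}\pi_n(S^c)\le e^{C'n}/t+e^{-2n}.\qedhere
\]
\end{proof}

The next lemma shows that a sample of $\pi_n$ gives a start for $\pi_N$ whose density has an arbitrarily small exponential rate, however large $N/n$ is.

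\begin{lemma}\label{lem:warm}
Let $\delta>0$. For every sufficiently small $r$ there are $c,n_0>0$ with the following property. For $N\ge n\ge n_0$, the output of Algorithm~\ref{alg} on a sample of $\pi_n$ is within $e^{-cn}$, in total variation, of a law whose density with respect to $\pi_N$ is at most $e^{\delta N}$.
\end{lemma}
\begin{proof}
For a tuple $\mu$, let $\mu^r$ be obtained by conditioning each $\mu_\ell$ on the ball of radius $1/r$ and then applying $z\mapsto\sqrt{1-r^2}z+r\xi$. Define
\[
\cG(\mu,\zeta)=\sum_\ell H(\mu_\ell|\gamma)+\frac12|\zeta|^2+\frac1{2\lambda}\big|K^L(\mu)^{1/2}\zeta-y\big|^2 .
\]
Its minimum in $\zeta$ is $\cF(\mu)$, attained at $\zeta(\mu)=(K^L)^{1/2}(K^L+\lambda\Id)^{-1}y$.

\emph{Step 1: the smoothed narrow network has almost minimal free energy.}
The minimisers $\mu$ of $\cF$ have uniformly bounded densities. So, as $r\to0$, conditioning on the ball changes their entropies by $o(1)$, and $K(\mu^r)\to K(\mu)$, both uniformly. The noise step preserves $\gamma$ and so does not increase entropy. For small $r$ we conclude that $\cG(\mu^r,\zeta(\mu))\le\cF^*+\delta/4$ for all minimisers. Fix such an $r$.

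For any $\mu$, the law $\mu_\ell^r$ is a mixture of laws $\cN(a,r^2\Id)$ with $|a|\le1/r$. Its density $h_\ell$ with respect to $\gamma$ therefore satisfies
\begin{equation}\label{eq:logp}
|\log h_\ell(z)|\le C(1+|z|^2).
\end{equation}
Conditioning on the ball is continuous at measures equivalent to $\gamma$. By dominated convergence, $(\mu,\zeta)\mapsto\cG(\mu^r,\zeta)$ is thus continuous at each point of the compact set $\{(\mu,\zeta(\mu)):\cF(\mu)=\cF^*\}$. On some neighbourhood of this set, $\zeta$ is bounded and $\cG(\mu^r,\zeta)\le\cF^*+\delta/2$.

By \eqref{eq:v}, under $\pi_n$ the vector $\zeta-\zeta(\hat\mu)$ is conditionally centred Gaussian with covariance at most $\Id/n$. With the large deviation principle, this shows that $(\hat\mu,\zeta)$ lies in the neighbourhood with probability at least $1-e^{-cn}$. Call such narrow networks good.

\emph{Step 2: the density of the wide network.}
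Fix a good narrow network. Let $\nu$ be the law of the output and $h_\ell$ the density of $\hat\mu^r_\ell$. Put $\tilde\zeta=N^{-1/2}(\tilde\cC^L)^\top\tilde v$, so that the new predictions are $(\tilde K^L)^{1/2}\tilde\zeta$. Conditioning layer by layer gives
\[
\frac{\dd\nu}{\dd\gamma}=\exp\Big(N\zeta\cdot\tilde\zeta-\frac N2|\zeta|^2\Big)\prod_{\ell,i}h_\ell(\tilde z^\ell_i).
\]
Hence
\begin{equation}\label{eq:ratio}
\frac1N\log\frac{\dd\nu}{\dd\pi_N}=\frac{\log\cZ_N}N+\frac1N\sum_{\ell,i}\log h_\ell(\tilde z_i^\ell)+\zeta\cdot\tilde\zeta-\frac{|\zeta|^2}2+\frac{|(\tilde K^L)^{1/2}\tilde\zeta-y|^2}{2\lambda}.
\end{equation}
For any fixed tolerance, the following hold within that tolerance with $\nu$-probability at least $1-e^{-cN}$, uniformly over good narrow networks.
\begin{itemize}
\item The second term of \eqref{eq:ratio} equals $\sum_\ell H(\hat\mu_\ell^r|\gamma)$. This follows from \eqref{eq:logp} and Bernstein's inequality.
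\item $\tilde K=K(\hat\mu^r)$. Apply Hoeffding's inequality layer by layer, using that $\int\psi_\ell(z,K)\hat\mu^r_\ell(\dd z)$ is uniformly $\frac12$-H\"older in $K$.
\item $\tilde\zeta=\zeta$, since $\tilde\zeta-\zeta$ has law $\cN(0,\Id/N)$.
\end{itemize}
By \eqref{eq:Z}, the right side of \eqref{eq:ratio} is then at most $\cG(\hat\mu^r,\zeta)-\cF^*+\delta/4\le3\delta/4$. Restrict $\nu$ to the set where this bound holds, average over good narrow networks, and normalise. The removed mass is at most $e^{-cn}$, and the resulting density is at most $2e^{3\delta N/4}\le e^{\delta N}$.
\end{proof}

\subsection{A Poincar\'e inequality inside the phases}

Let $\psi(z_i,K)=(\psi_\ell(z_i^\ell,K))_\ell$. For $\Phi(K)\le\Delta$ and $b>0$, define
\[
S_K(z)=\sum_{i=1}^N\big(\psi(z_i,K)-K\big),\qquad D_K(b)=\{z:|S_K(z)|\le b\}.
\]
The summands are bounded by a constant $b_*$. We first work in a single cell $D_K(b)$, using the following result.

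\begin{theorem}[Morris and Sinclair \cite{ms}]\label{thm:ms}
For each $p$ there is $C_p$ with the following property. For any $u_1,\dots,u_N\in\bR^p$ there is a random ordering of $\{1,\dots,N\}$ whose initial segments $T_k$, $|T_k|=k$, satisfy
\[
\Big|\sum_{i\in T_k}u_i\Big|\le C_p\Big(\Big|\sum_{i=1}^Nu_i\Big|+\max_i|u_i|\Big)\ \text{ a.s.},\qquad
\bP(T_k=T)\le C_pN^{C_p}\binom Nk^{-1}
\]
for all $k$ and all sets $T$ of size $k$.
\end{theorem}

This is their existence theorem for balanced almost uniform permutations of vector weights, with the coordinatewise balance condition weakened to a bound on the norm.

\begin{lemma}\label{lem:cell}
There is $b_0$ such that for each $b\ge b_0$ there are $b'\geq b$ and $C$ for which the following hold, uniformly on $\{\Phi\le\Delta\}$. First,
\begin{equation}\label{eq:vol}
N^{-C}e^{-NI(K)}\le\gamma(D_K(b))\le Ce^{-NI(K)}.
\end{equation}
Second, if $g$ is bounded and smooth near $D_K(b')$, and $g_K$ is its $\gamma$-average over $D_K(b)$, then
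\begin{equation}\label{eq:cell}
\int_{D_K(b)}(g-g_K)^2\dd\gamma\le N^C\int_{D_K(b')}|\nabla g|^2\dd\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bP_K$ be the law under which the $z_i^\ell$ are independent with laws $\mu_{K,\ell}$. Then
\[
\frac{\dd\gamma}{\dd\bP_K}=\exp\big(-NI(K)-\langle\eta(K),S_K\rangle\big),
\]
and $\eta(K)$ is bounded. So \eqref{eq:vol} follows once $\bP_K(|S_K|\le b_0)\ge cN^{-p/2}$.

Under $\bP_K$ the summands of $S_K$ are independent, identically distributed, centred and bounded. Their covariance $\Sigma_K$ is uniformly positive definite on the $p$-dimensional space parallel to $\cO$. Let $\vartheta_K$ be their characteristic function. Take a real even Schwartz function $\phi$, with $|\phi|\le1$ and compactly supported Fourier transform. Dilate it so that $\chi(x)=(1-|x|^2)\phi(x)^2$ has positive integral. Then $\chi\le\mathbf 1_{\{|x|\le1\}}$, the transform $\hat\chi$ has compact support, and
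\[
\bP_K(|S_K|\le b_0)\ge(2\pi)^{-p}\int\hat\chi(u)\,\vartheta_K(u/b_0)^N\dd u .
\]
For large $b_0$, Taylor's formula gives $|\vartheta_K(u/b_0)|\le e^{-c|u|^2}$ on the support of $\hat\chi$. Substitute $u=u'/\sqrt N$. By dominated convergence, $N^{p/2}$ times the integral tends to $\hat\chi(0)\int e^{-u^\top\Sigma_Ku/(2b_0^2)}\dd u\geq c$, uniformly in $K$. This proves \eqref{eq:vol}.

For \eqref{eq:cell}, take $z,z'\in D_K(b)$. For $T\subset\{1,\dots,N\}$, let $z^T$ agree with $z'$ on $T$ and with $z$ elsewhere. Apply Theorem~\ref{thm:ms} to $u_i=\psi(z_i',K)-\psi(z_i,K)$. Since
\[
S_K(z^T)=S_K(z)+\sum_{i\in T}u_i,\qquad S_K(z^{T^c})=S_K(z')-\sum_{i\in T}u_i,
\]
both $z^{T_k}$ and $z^{T_k^c}$ lie in $D_K(b_1)$ for all $k$, for a constant $b_1$. Telescope along the ordering, apply Cauchy--Schwarz, and average over the ordering. This gives the pointwise bound
\[
(g(z)-g(z'))^2\le N^C\sum_T\binom N{|T|}^{-1}\sum_{i\notin T}\mathbf 1\{z^T,z^{T^c}\in D_K(b_1)\}\big(g(z^T)-g(z^{T\cup\{i\}})\big)^2 .
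\]
Fix $T$ and $i\notin T$. The map $(z,z')\mapsto(x,x')=(z^T,z^{T^c})$ preserves $\gamma\otimes\gamma$, and $z^{T\cup\{i\}}$ is $x$ with $x_i$ replaced by $x'_i$. Let
\[
E_i=\Big\{x:\Big|\sum_{k\ne i}(\psi(x_k,K)-K)\Big|\le b_1+b_*\Big\},\qquad b'=b_1+2b_* .
\]
The event $E_i$ does not depend on $x_i$, and $D_K(b_1)\subset E_i\subset D_K(b')$. By the Gaussian Poincar\'e inequality in $x_i$, the integral of the indicator times the square is at most $2\gamma(E_i)\int_{E_i}|\nabla_ig|^2\dd\gamma$. Since $\sum_T\binom N{|T|}^{-1}=N+1$, we obtain
\[
2\gamma(D_K(b))\int_{D_K(b)}(g-g_K)^2\dd\gamma\le N^C\gamma(D_K(b'))\int_{D_K(b')}|\nabla g|^2\dd\gamma .
\]
Now apply \eqref{eq:vol} to $b$ and $b'$.
\end{proof}

Write $\Omega_j=\{\theta:K(\theta)\in\cU_j\}$.

\begin{proposition}\label{prop:wpi}
For every bounded smooth $\varphi\ge0$ there are constants $a_j\ge0$ such that
\begin{equation}\label{eq:wpi}
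\sum_{j=1}^J\int_{\Omega_j}(\varphi-a_j)^2\dd\pi_N\le N^C\cE(\varphi)+e^{-N}\|\varphi\|_\infty^2 .
\end{equation}
Moreover, $\pi_N(\Omega_j)\ge N^{-C}$ and $\pi_N(\Phi(K(\theta))\ge N^{-1/2})\le N^Ce^{-\sqrt N}$.
\end{proposition}
\begin{proof}
\emph{Step 1: cutoff.} By \eqref{eq:rho} and \eqref{eq:Z}, $\rho_N\le e^{C_1N}$. Fix a large $M$. Let $\chi(z,\omega)\in[0,1]$ be smooth, with $|\nabla\chi|\le1$, equal to one on $\{|z|\le M\sqrt N,\ |\omega|\le N^2\}$ and supported in twice this set. For large $M$, the complement of the first set has $\gamma$-measure at most $e^{-M^2N/4}$. We also require $M^2/4\ge2+\max(C_1,\max_{\Phi\le\Delta}I)$. Put
\[
Y=\{|z|\le2M\sqrt N\},\qquad g(z)=\int\chi(z,\omega)\,\varphi(\Theta(z,\omega))\,\gamma(\dd\omega).
\]

Let $z\in Y$ and $\Phi(K)\le\Delta$. Since $K^{\ell-1}$ is uniformly positive definite, for any positive semidefinite tuple $K'$ we have
\[
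\sum_i|\psi_\ell(z_i^\ell,K)-\psi_\ell(z_i^\ell,K')|\le CN|K^{\ell-1}-K'^{\ell-1}|,
\]
and the left side vanishes for $\ell=1$. Also $S_{K(z)}(z)=0$. Induction over the layers gives
\begin{equation}\label{eq:lip}
|S_K(z)-S_{K'}(z)|\le C_2N|K-K'|,\qquad N|K(z)-K|\le C_2|S_K(z)| .
\end{equation}
Set $b=b_0+2C_2$ and take $b'$ from Lemma~\ref{lem:cell}. On $D_K(b')\cap Y$ we have $|K(z)-K|\le C/N$. This has two consequences there.

First, $\rho_N$ is within constant factors of $\rho_K:=\cZ_N^{-1}e^{-N\Lambda(K)}$.

Second, $\Theta$ is smooth, with derivative at most $N^C$ on the support of $\chi$. Indeed, it is composed of a bounded number of sums, matrix products, entrywise applications of $\sigma$, and powers of symmetric matrices with spectrum in a fixed compact subset of $(0,\infty)$. As $g$ vanishes outside $Y$, it is smooth near $D_K(b')$.

\emph{Step 2: joining the cells.} Choose a $1/N$-net $\cN_j\subset\cU_j$ with at most $CN^p$ points, containing a point $K_j\in\cM$. Let $D$ be the union of the cells $D_K(b')$ over all net points, and define
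\[
Q=\iint_{z\in D}|\nabla(\chi\cdot\varphi\circ\Theta)|^2\rho_N\,\dd\gamma\,\dd\gamma,\qquad
q_K=\rho_Ke^{-NI(K)}=q_*e^{-N\Phi(K)},
\]
where $q_*=\cZ_N^{-1}e^{-N\cF^*}$. By \eqref{eq:cell}, Step 1 and Jensen's inequality,
\begin{equation}\label{eq:one}
\rho_K\int_{D_K(b)}(g-g_K)^2\dd\gamma\le N^CQ .
\end{equation}
Call $K,K'\in\cN_j$ adjacent if $|K-K'|\le2/N$. In that case \eqref{eq:lip} shows that $D_K(b)\cap D_{K'}(b)$ contains $D_K(b_0)\cap Y$. This set has measure at least $N^{-C}e^{-NI(K)}$, by \eqref{eq:vol} and the choice of $M$. Since $\rho_K$ and $\rho_{K'}$ are comparable, \eqref{eq:one} gives
\[
q_K(g_K-g_{K'})^2\le N^CQ .
\]
For $K\in\cN_j$, the set $\cU_j\cap\{\Phi\le\max(\Phi(K),1/N)\}$ contains $K$ and $K_j$, and is connected by \eqref{eq:conn}. The net points within $1/N$ of it therefore contain a chain of adjacent points from $K$ to $K_j$. The chain has at most $CN^p$ points. Each point $K'$ on it has $\Phi(K')\le\Phi(K)+C/N$, so $q_{K'}\ge cq_K$. With $a_j=g_{K_j}\in[0,\|\varphi\|_\infty]$, Cauchy--Schwarz gives
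\begin{equation}\label{eq:two}
q_K(g_K-a_j)^2\le N^CQ .
\end{equation}

\emph{Step 3: returning to the weights.} By \eqref{eq:lip}, the cells $D_K(b)$ with $K\in\cN_j$ cover $Y_j=\{z\in Y:K(z)\in\cU_j\}$. Summing \eqref{eq:one} and \eqref{eq:two} over the net and using \eqref{eq:vol}, we get $\int_{Y_j}(g-a_j)^2\rho_N\dd\gamma\le N^CQ$. The Gaussian Poincar\'e inequality in $\omega$ then yields
\[
\iint_{z\in Y_j}(\chi\cdot\varphi\circ\Theta-a_j)^2\rho_N\,\dd\gamma\,\dd\gamma\le N^CQ .
\]
Under $\rho_N\gamma\otimes\gamma$, the set $\{\chi\ne1\}$ has measure at most $e^{-2N}$. So it contributes at most $e^{-2N}\|\varphi\|_\infty^2$ to the left side of \eqref{eq:wpi}. By the same bound and the chain rule,
\[
Q\le N^C\cE(\varphi)+2e^{-2N}\|\varphi\|_\infty^2 .
\]
This proves \eqref{eq:wpi}.

\emph{Step 4: masses.} The set $D_{K_j}(b_0)\cap Y$ lies in $Y_j$, so $1\ge\pi_N(\Omega_j)\ge N^{-C}q_*$. The sets $D_K(b)\cap Y$ each have $\pi_N$-mass at most $Cq_K\le Cq_*$, and together they have mass at least $1/2$. Hence $N^{-C}\le q_*\le N^C$, and $\pi_N(\Omega_j)\ge N^{-C}$. For the last claim, sum $Cq_K$ over the net points with $\Phi(K)\ge N^{-1/2}-C/N$, and add the exponentially small masses of $Y^c$ and $\{\Phi\ge\Delta\}$.
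\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=\min(c_0/2,\Delta/4)$, with $c_0$ from \eqref{eq:c0}. By Lemmas~\ref{lem:small} and~\ref{lem:warm}, at a cost $e^{-cn}$ in total variation we may assume that $\theta_0$ has a density $\varphi\le e^{\delta N}$ with respect to $\pi_N$. Then $P_t\varphi\le e^{\delta N}$ for all $t$, and (i) follows from \eqref{eq:c0}.

For (ii), the entropy bound in \eqref{eq:semi} gives $s\in(0,t/2]$ with $\cE(\sqrt{P_s\varphi})\le N/t$. Apply \eqref{eq:wpi} to $\sqrt{P_s\varphi}$. The mass of $P_s\varphi$ outside $\bigcup_j\Omega_j$ is at most $e^{(\delta-\Delta/2)N}$, so
\[
\Big\|\sqrt{P_s\varphi}-\sum_ja_j\mathbf 1_{\Omega_j}\Big\|_2\le\beta:=\frac{N^C}{\sqrt t}+e^{-cN}.
\]
We may assume that $\beta$ is small, as otherwise the claim is trivial. Squaring and normalising shows that $P_s\varphi$ is within $C\beta$, in $L^1(\pi_N)$, of the density $\tilde\varphi$ of a mixture of dominant phases. Hence $\|P_t\varphi-P_{t-s}\tilde\varphi\|_1\le C\beta$.

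By Proposition~\ref{prop:wpi}, $\tilde\varphi\le N^C$. The first bound in \eqref{eq:semi} then gives $\cE(P_{t-s}\tilde\varphi)\le N^C/t$. Apply \eqref{eq:wpi} again, this time to $P_{t-s}\tilde\varphi$. It is within $N^C/\sqrt t+e^{-cN}$ of a nonnegative combination of the $\mathbf 1_{\Omega_j}$, in $L^2$ and hence in $L^1$. Normalising proves the bound in (ii). If $\cM$ is connected, then $J=1$ and $\|\pi_{N,1}-\pi_N\|_{\rm TV}\le e^{-\Delta N/2}$.

For (iii), use Proposition~\ref{prop:wpi}, \eqref{eq:loj} and \eqref{eq:v}. Outside a set of $\pi_N$-measure $N^Ce^{-c\sqrt N}$ we have
\[
\operatorname{dist}(K(\theta),\cM)\le CN^{-\alpha/2},\qquad |f-\bar f(K(\theta))|\le N^{-1/4}.
\]
The map $\bar f$ is Lipschitz and $\pi_{N,j}\le N^C\pi_N$, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Fix $\eps_0=1$ and an admissible $r$. Choose $n$ of order $\log(1/\eps)$ with $e^{-cn}\le\eps/4$. Choose $N\geq n$ and $t$, polynomial in $1/\eps$, such that $N^{-c}$, $1/N$ and $N^C/\sqrt t$ are at most $\eps/4$. The first stage lasts $e^{Cn}$, which is also polynomial. By parts (ii) and (iii) of the theorem, the failure probability is at most $3\eps/4$.

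Both stages start from laws with polynomially bounded moments, because $|\zeta|\le|v|$ in Algorithm~\ref{alg}. Let $F(\theta)=\theta+\nabla V(\theta)$. By Girsanov's theorem and Lemma~\ref{lem:mom}, the relative entropy of a stage of length $t$, with respect to its interpolated Euler scheme of step $h\le1$, is at most
\[
\frac14\int_0^t\bE\big|F(\theta_s)-F(\theta_{h\lfloor s/h\rfloor})\big|^2\dd s\le N^Cth .
\]
By Pinsker's inequality, a polynomially small $h$ adds at most $\eps/4$ to the failure probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We now restore $\tau$.

\paragraph{The optimum fits the data.}
For $K^*\in\cM$,
\[
|\bar f(K^*)-y|^2=\lambda^2\,y^\top(K^{*L}+\lambda\Id)^{-2}y\le2\lambda\tau^2\Lambda(K^*)\le2\lambda\tau^2\cF^* .
\]
It suffices to show that $\lambda\tau^2\cF^*$ is small.

In case (a), take $\tau\le1$ and the trial measures $\mu_\ell=\cN(0,\tau^{-2}\Id)$. Their kernels are positive definite and do not depend on $\lambda$ or $\tau$. Hence $\cF^*\le C/\tau^2$ with $C$ independent of $\lambda$ and $\tau$, and small $\lambda$ suffices.

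In case (b), constants in this paragraph depend only on $L$. Put $a=\kappa^{-1/(L+1)}$, and take $\mu_1=\cN(0,\operatorname{diag}(s^2,a^2))$ and $\mu_\ell=\cN(0,a^2\Id)$ for $\ell\ge2$. At $s=0$, oddness of $\tanh$ gives $K^\ell=k_\ell\,yy^\top$, where
\[
k_0=\kappa^2,\qquad k_\ell=\bE\tanh^2\big(a\sqrt{k_{\ell-1}}\,\xi\big),\qquad\xi\sim\cN(0,1).
\]
Since $\kappa a^\ell\le1$ for $\ell\le L$, induction shows that $k_\ell$ is comparable to $\kappa^2a^{2\ell}$. So $\Lambda\le1/(2k_L)\le Ca^2$ at $s=0$. Each layer of the recursion for $K$ is $\frac12$-H\"older with constant $Ca$, and $\Lambda$ is $C\lambda^{-2}$-Lipschitz. Taking $s=\kappa^{C}$ with large $C$ therefore changes $\Lambda$ by at most one. The total entropy is then at most $Ca^2+C\log(1/\kappa)$. It follows that $\lambda\cF^*\le C\kappa^{1-2/(L+1)}$, which tends to zero because $L\ge2$.

\paragraph{The wide network is trapped.}
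Let $\|\theta\|=N^{-1/2}\max(\|W^1\|_{\rm op},\dots,\|W^L\|_{\rm op},|v|)$. In both cases
\[
y\cdot f(\theta)\le\kappa_0(\tau\|\theta\|)^{L+1}.
\]
In case (a) this follows from $|\sigma(h)|\le C|h|$, with $\kappa_0$ independent of $\lambda$ and $\tau$. In case (b) it holds with $\kappa_0=2\kappa$, since the network is $\|\theta\|^{L+1}$-Lipschitz in its input. Our choice of parameters ensures
\[
8^{L+1}\kappa_0\tau^{L-1}\le\lambda,\qquad \lambda\tau^2\le|y|^2/8 .
\]
Put $V_0=N|y|^2/(2\lambda\tau^2)$. On $\{\|\theta\|\le8\}$ we then have $y\cdot f\le\lambda\tau^2$, and so
\begin{equation}\label{eq:trap}
|f-y|^2\ge\tfrac34|y|^2,\qquad V\ge V_0-N .
\end{equation}

Let $\tilde\pi=e^{V_0-V}\gamma$, a constant multiple of $\pi_N$. Let $\chi=\min(1,(8-\|\theta\|)_+)$. The standard tail bound for Gaussian matrices gives $\gamma(\|\theta\|\geq7)\le e^{-10N}$. Since $|\nabla\chi|\le1$, \eqref{eq:trap} yields $\int|\nabla\chi|^2\dd\tilde\pi\le e^{-9N}$. By reversibility and the second bound in \eqref{eq:semi},
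\[
\int\bE_\theta\big(\chi(\theta_t)-\chi(\theta)\big)^2\,\tilde\pi(\dd\theta)\le2te^{-9N}.
\]
Under $\gamma$, given the hidden weights, $f$ is centred Gaussian with covariance at most $C\,\Id/N$. So the set $\{\|\theta\|\le7,\ V\le V_0+N\}$ has $\gamma$-measure at least $1-e^{-cN}$. On this set $\chi=1$ and $\gamma\le e^N\tilde\pi$. For training from scratch we conclude that
\[
\bP(\|\theta_t\|>8)\le e^{-cN}+2te^{-8N}.
\]
Together with \eqref{eq:trap}, this proves (i).

\paragraph{The narrow network is inaccurate.}
Let $N\ge1$ and suppose that $\theta_t$ is $\eps$-optimal with probability at least $1/2$. Put $h=(2N)^{-C}$ with large $C$. By Lemma~\ref{lem:mom}, Girsanov's theorem and Pinsker's inequality, removing the drift on $[(t-h)_+,t]$ changes the law of $\theta_t$ by at most $1/4$ in total variation. The modified weights have the law of $\theta'+\sqrt{2h}\,\xi$, with $\xi$ standard Gaussian and independent of $\theta'$. For $t<h$ this uses that $\theta_0$ is standard Gaussian.

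For small $\eps$, an $\eps$-optimal network has $K^L\succeq c\,\Id$ and $|f-\bar f(K)|\le C\eps$. Condition on $\theta'$ and on the noise in the hidden layers. This fixes $K$, and $f$ is then Gaussian with covariance $2h\tau^2K^L/N$. Therefore
\[
\tfrac14\le C\eps\sqrt{N/h},
\]
which forces $N\ge\eps^{-c}$ for small $\eps$. In particular $N$ is large, so (i) applies. An $\eps$-optimal network has $|f-y|^2\le(|y|/2+\eps)^2<\frac34|y|^2$. By (i), this has probability at least $1/2$ only if $t>e^N\ge\exp(\eps^{-c})$. \qed

\end{document}
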